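# THE DIMENSION THRESHOLD FOR THE WORST-CASE COMPLEXITY OF ANDREI'S SCALED CONJUGATE GRADIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Andrei's scaled conjugate gradient iteration, with the memoryless direction at every step and arbitrary Wolfe steplengths, on smooth uniformly convex functions on $\mathbb R^n$ with condition number $\kappa$. It is known to have a sufficient descent constant that does not depend on $n$. We show that its worst-case speed does depend on $n$. For fixed Wolfe parameters, the largest number of iterations needed to halve the objective error is $O(\kappa)$ if $n\le3$, and it has the exact order $\kappa\ln\kappa/\ln\ln\kappa$ for every $n\ge4$. The threshold comes from Sard's theorem in $n-1$ variables.

**Key words:** *unconstrained optimization, conjugate gradient algorithm, memoryless BFGS update, Wolfe conditions, worst-case complexity, Sard's theorem*

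**Mathematics Subject Classification:** *65K05, 90C53, 90C60, 58K05*

## 1 Introduction

Conjugate gradient methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ while storing only a few vectors. The scaled algorithms of Andrei [1] are built on the iteration

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_0=-g_0,\quad d_{k+1}=-Q^*_{k+1}g_{k+1},\tag{1.1}$$

where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, and

$$Q^*_{k+1}=\theta_{k+1}\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k},\qquad \theta_{k+1}=\frac{s_k^Ts_k}{s_k^Ty_k}.\tag{1.2}$$

With $f_k=f(x_k)$ and fixed $0<\delta<\sigma<1$, the steplength $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{1.3}$$

For uniformly convex $f$, Babaie-Kafaki [2] established the sufficient descent condition for (1.1), with a constant that deteriorates as $n$ grows. In [3] he removed $n$ from the constant by studying the eigenvalues of (1.2). Combined with the usual angle argument, these eigenvalues show that $O(\kappa^3)$ iterations halve the objective error, where $\kappa$ is the condition number of $f$.

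Under exact line searches, (1.1) is the Polak–Ribière–Polyak method, for which Das Gupta et al. [5] obtained $O(\kappa^2)$. The gradient method needs only $O(\kappa)$ iterations in every dimension, and so does the suitably initialized full BFGS method with Wolfe steps [6, 8].

Here, we ask whether the dimension, having disappeared from the descent constant, also disappears from the speed of the method. It does not. The worst-case halving time $T_n(\kappa)$, defined in Section 2, satisfies

$$T_n(\kappa)=O(\kappa)\quad(n\le3),\qquad T_n(\kappa)=\Theta\Big(\frac{\kappa\ln\kappa}{\ln\ln\kappa}\Big)\quad(n\ge4).$$

So the guarantee of the gradient method holds for all Wolfe runs of (1.1) if and only if $n\le3$.

## 2 On the Upper Bounds for the Halving Time

We begin with the setting and two lemmas.

**Assumption 2.1.** The function $f$ is differentiable, and there are $0<\mu\le L$ such that, for all $x,x'\in\mathbb R^n$,

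$$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2,\qquad \|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|.$$

Let $x^*$ be the minimizer, and put $\kappa=L/\mu$, $h_k=f_k-f(x^*)$ and $\Delta_k=f_k-f_{k+1}$.

**Definition 2.2.** A *run* is a sequence satisfying (1.1)–(1.3). The *halving time* $T_n(\kappa)$ is the supremum of $k_1-k_0$ over all $f$ satisfying Assumption 2.1 with $L/\mu=\kappa$, all runs on $f$, and all $k_0\le k_1$ with $h_{k_1}>h_{k_0}/2$.

Clearly $T_n$ is nondecreasing in $\kappa$. We use the standard inequalities [10, Section 2.1]

$$\mu\|x_k-x^*\|^2\le2h_k,\qquad 2\mu h_k\le\|g_k\|^2\le2Lh_k,\qquad \|y_k\|^2\le Ls_k^Ty_k,$$

and $f_{k+1}\ge f_k+g_k^Ts_k+\|y_k\|^2/(2L)$. The last one and (1.3) give

$$\|y_k\|^2/(2L)\le-g_k^Ts_k\le\Delta_k/\delta.\tag{2.1}$$

Define

$$r_k=-g_k,\quad u_k=\frac{s_k}{\|s_k\|},\quad p_k=r_k^Tu_k,\quad \rho_k=\frac{r_{k+1}^Tu_k}{p_k},\quad z_k=\frac{r_{k+1}-\rho_kr_k}{1-\rho_k}.$$

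Then $p_k>0$, $\rho_k\le\sigma$, and

$$z_k^Tu_k=0,\qquad y_k=(1-\rho_k)(r_k-z_k),\qquad u_k^Ty_k=(1-\rho_k)p_k.\tag{2.2}$$

Thus $z_k$ is the secant estimate of the negative gradient at the minimizer along the search line.

**Lemma 2.3.** *Whenever $g_{k+1}\ne0$,*

$$\frac{d_{k+1}}{\theta_{k+1}}=z_k+\Big(\rho_kp_k+\frac{z_k^T(z_k-r_k)}{p_k}\Big)u_k.\tag{2.3}$$

*Moreover, under Assumption 2.1,*

$$p_{k+1}\ge\frac{(1-\sigma)\|z_k\|}{\sqrt2\,\|y_k\|}\,p_k\qquad\text{and}\qquad p_{k+1}\ge\frac{\|g_{k+1}\|}{\kappa}.\tag{2.4}$$

*Proof.* Drop the index $k$. Let $\theta=\theta_{k+1}$ and $d=d_{k+1}/\theta$, and let $\phi$ be the angle between $s$ and $y$. Since $(I-ys^T/s^Ty)r_{k+1}=z$, formula (1.2) gives

$$d=\Big(z-\frac{y^Tz}{u^Ty}u\Big)+\rho pu,\qquad r_{k+1}^Td=\|z\|^2+\rho^2p^2.$$

With (2.2), this proves (2.3). As $z\perp u$, the bracket has norm at most $\|z\|/\cos\phi$. Hence $\|d\|\le\sqrt2(\|z\|^2+\rho^2p^2)^{1/2}/\cos\phi$, and $p_{k+1}\ge\|z\|\cos\phi/\sqrt2$. The first inequality follows because $\cos\phi\ge(1-\sigma)p/\|y\|$.

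The second inequality is trivial for $n=1$. For $n\ge2$, by [3, (2.8)–(2.9)], the eigenvalues of $Q^*_{k+1}$ are $\theta$, repeated $n-2$ times, and two numbers with product $\theta^2$ and sum $\theta(1+\sec^2\phi)$. These two are therefore the extreme eigenvalues. The Kantorovich inequality gives $p_{k+1}/\|g_{k+1}\|\ge2/(1+\sec^2\phi)$, and $\sec^2\phi\le\kappa$. □

By (2.4), a small change of gradient improves the next direction. This self-correction is a classical idea; see Powell [12], Shanno [14], and Gilbert and Nocedal [7]. The harmful steps are those with small $z_k$, and the next lemma will limit their number when $n\le3$. It is a quantitative form of Sard's theorem for planar functions with Lipschitz gradient. The qualitative theorem is contained in Bates [4], and near-critical values were studied by Yomdin [17].

**Lemma 2.4.** *For $k$ in a finite set, let $\xi_k\in[0,1)^2$ and $\zeta_k\in(0,1]$, and let $I_k$ be intervals with disjoint interiors. Suppose that, for all $i,j$,*

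$$|t-t'|\le A(\|\xi_i-\xi_j\|^2+\zeta_i+\zeta_j)\qquad(t\in I_i,\ t'\in I_j).$$

*Then $\sum_k|I_k|\log_4(1/\zeta_k)\le224A$.*

*Proof.* For $l\ge0$ let $J_l=\{k:\zeta_k\le4^{-l}\}$. Call a half-open dyadic square of side $2^{-l}$ *occupied* if it contains some $\xi_k$ with $k\in J_l$. A *strip* is a maximal horizontal or vertical string of consecutive occupied squares. Let $b_l$ be the number of strips at level $l$.

Consider a component of occupied squares, connected through common sides, and suppose that it has $b$ strips. A shortest chain between two of its squares never returns to a strip that it has left, because moving along the strip would be shorter. Each horizontal move therefore enters a new vertical strip, and each vertical move enters a new horizontal one. So the chain has fewer than $b$ moves.

For indices of $J_l$ in equal or neighboring squares, $|t-t'|\le7A4^{-l}$. Hence the intervals belonging to the component lie in one interval of length $7A4^{-l}b$. Summing over components,

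$$\sum_{k\in J_l}|I_k|\le7A4^{-l}b_l.\tag{2.5}$$

Mark the unoccupied square immediately to the right of each horizontal strip, and the one immediately above each vertical strip. A square is marked at most twice, and all marked squares lie in $[0,2)^2$.

Suppose that a marked square $S'$ lies inside a larger marked square $S$. Since the sets $J_l$ decrease, the occupied left or lower neighbor of $S'$ lies outside $S$. Thus $S'$ touches the left or lower side of $S$ and misses its upper right quarter. The upper right quarters of all marked squares are consequently disjoint. Comparing areas gives $\sum_l4^{-l}b_l\le32$.

Each $k$ belongs to at least $\log_4(1/\zeta_k)$ of the sets $J_l$, so summing (2.5) finishes the proof. □

**Theorem 2.5.** *There is a constant $C$, depending only on $\delta$ and $\sigma$, such that for $\kappa\ge16$:*

*(i) $T_n(\kappa)\le C\kappa\ln\kappa/\ln\ln\kappa$ for every $n$;*

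*(ii) $T_n(\kappa)\le C\kappa$ for $n\le3$.*

*Proof.* Below, $c$ and $C$ denote positive constants depending only on $\delta,\sigma$. Let $h_{k_1}>h_{k_0}/2$. Translations and rescalings of $x$ and $f$ take runs to runs, so we may assume $x^*=0$, $\mu=1$ and $h_{k_0}=1$. For $k_0\le k\le k_1$, we then have

$$\|x_k\|\le\sqrt2,\qquad\|g_k\|\ge1,\qquad1/\kappa\le p_k\le\sqrt{2\kappa}.\tag{2.6}$$

Consider the steps $k_0\le k<k_1$ and put $w_k=\kappa\Delta_k$, so that $\sum w_k\le\kappa$. By (2.1) and (2.2), $(1-\sigma)p_k\le\|y_k\|\le C\sqrt{w_k}$. The two inequalities (2.4) therefore combine to give

$$\frac{p_k}{p_{k+1}}\le\frac{C\sqrt{w_k}}{\|z_k\|+1/\kappa}.\tag{2.7}$$

Also $\|y_k\|\ge(1-\sigma)(\|g_k\|-\|z_k\|)$, and so

$$\|z_k\|<1/2\quad\Longrightarrow\quad w_k\ge c\|g_k\|^2\ge c.\tag{2.8}$$

(i) By (2.7) and (2.8), there is a constant $\bar w>0$ such that $w_k\le\bar w$ implies $p_k/p_{k+1}\le\sqrt{w_k/\bar w}$. Let $m$ be the least positive integer with $m^m\ge2\kappa^3$, and take any $m$ consecutive steps. Either one of them has $w_k>\bar w$, or (2.6) gives

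$$\prod(w_k/\bar w)\ge1/(2\kappa^3)\ge m^{-m}.$$

In both cases their $w_k$ add up to at least $\bar w$, in the second case by the arithmetic–geometric mean inequality. Thus $k_1-k_0\le m(1+\kappa/\bar w)$, and $m=O(\ln\kappa/\ln\ln\kappa)$.

(ii) Regard all vectors as elements of $\mathbb R^3$. Put $\zeta_k=\|z_k\|+\Delta_k$, and let $\mathcal E$ be the set of steps with $\zeta_k<1/2$. Since $\zeta_k\le(\|z_k\|+1/\kappa)(1+w_k)$ and $\ln t\le-1+e^2t^2/2$, inequality (2.7) yields

$$\ln(p_k/p_{k+1})\le-1+Cw_k+\ln\frac1{2\zeta_k}.$$

Summing and using (2.6), we get

$$k_1-k_0\le C\kappa+\sum_{k\in\mathcal E}\ln(1/\zeta_k).\tag{2.9}$$

We next show that both $g_k$ and $\sigma g_k$ are approximate subgradients at $x_k$ when $\zeta_k$ is small. Convexity gives

$$g_k^T(x-x_k)\le f(x)-f_k\tag{2.10}$$

and $g_{k+1}^T(x-x_k)\le f(x)-f_k+\Delta_k+g_{k+1}^Ts_k$. Combine these with weights $1-t$ and $t$, where $t=(1-\sigma)/(1-\rho_k)\in(0,1]$. We have

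$$(1-t)g_k+tg_{k+1}=\sigma g_k-(1-\sigma)z_k,\qquad tg_{k+1}^Ts_k\le-g_k^Ts_k\le\Delta_k/\delta.$$

Hence

$$\sigma g_k^T(x-x_k)\le f(x)-f_k+C\zeta_k\qquad(\|x\|\le\sqrt2).\tag{2.11}$$

Write $g_k=G_kv_k$ with $G_k=\|g_k\|_\infty>1/2$. Divide $\mathcal E$ into classes according to two data:

- a face of the cube $[-1,1]^3$ containing $v_k$;
- the number $G\in\{\sigma^{-l/2}/2:l=0,1,\dots\}$ with $G\le G_k<\sigma^{-1/2}G$.

Let $i<j$ belong to one class. Apply (2.11) at $x_i$ with $x=x_j$, and (2.10) at $x_j$ with $x=x_i$. This gives

$$(v_i-v_j)^T(x_i-x_j)\ge\frac{f_i-f_j-C\zeta_i}{\sigma G_i}-\frac{f_i-f_j}{G_j}\ge\frac{(\sigma^{-1/2}-1)(f_i-f_j)-C\zeta_i}{G}.$$

Let $\xi_k$ be the orthogonal projection of $v_k+x_k$ onto the coordinate plane parallel to the chosen face. This is Minty's change of variables [9]. Since $v_i-v_j$ lies in that plane, the left side above is at most $\|\xi_i-\xi_j\|^2/4$. Therefore

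$$0\le f_i-f_j\le CG(\|\xi_i-\xi_j\|^2+\zeta_i).$$

The points $\xi_k$ lie in $(-3,3)^2$. The intervals $I_k=[f_{k+1},f_k]$ have disjoint interiors and lengths $\Delta_k\le\zeta_k$. After rescaling the square, Lemma 2.4 applies to the class with $A=CG$ and gives $\sum\Delta_k\ln(1/\zeta_k)\le CG$.

By (2.8), $\Delta_k\ge cG^2/\kappa$ in this class. So the class contributes at most $C\kappa/G$ to the sum in (2.9). Summation over the six faces and the geometric sequence of values $G$ completes the proof. □

The theorem applies to every successive halving. Hence $h_k\le\epsilon h_0$, with $\epsilon\le1/2$, is reached within $O(\ln(1/\epsilon))$ times the stated bounds.

**Remark 2.6.** The order in (ii) is attained for $n=2,3$, at least when $\delta\le(3-\sqrt5)/4$. Let $\lambda=(\kappa-1)/(\kappa+1)$, and choose $\rho\in((1-\sqrt5)/2,0)$ with $\rho^2(2-\rho)=\lambda^2$. Take the quadratic with Hessian $\operatorname{diag}(1+\lambda,1-\lambda)$, and start from $r_0=(\sin\psi,\cos\psi)$, where $\cos2\psi=\rho/\lambda$.

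The steps $s_k=r_k$ have $\rho_k=\rho$ and $\|z_k\|^2=\rho^2p_k^2/(1-\rho)$. So (2.3) makes $d_{k+1}$ a positive multiple of $r_{k+1}$. They satisfy (1.3), because $f_{k+1}-f_k=\frac{1+\rho}2g_k^Ts_k$. Along this run $h_k=\lambda^{2k}h_0$. For $n=3$, add an idle variable.

## 3 On the Lower Bound in Four Variables

As in Powell's counterexamples [13], we prescribe a run first and fit a function afterwards. For finitely many triples $(x_i,r_i,f_i)$, put $g_i=-r_i$ and

$$D_{ij}=f_j-f_i+r_i^T(x_j-x_i).$$

By Taylor, Hendrickx and Glineur [15, Theorem 4], for $\mu<L$ there is a function satisfying Assumption 2.1 with these values and gradients if and only if, for all $i,j$,

$$2\Big(1-\frac\mu L\Big)D_{ij}\ge\frac{\|g_i-g_j\|^2}L+\mu\|x_i-x_j\|^2-\frac{2\mu}L(g_i-g_j)^T(x_i-x_j).$$

The last inner product equals $D_{ij}+D_{ji}$. So, if $C_0^2\ge2\varepsilon^2$, the inequalities

$$\|r_i-r_j\|^2+\varepsilon^2\|x_i-x_j\|^2\le C_0D_{ij}\qquad\text{for all }i,j\tag{3.1}$$

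yield such a function with $L=C_0$ and $\mu=\varepsilon^2/C_0$.

By (2.3), the direction of $d_{k+1}$ depends only on $r=r_k$, $u=u_k$ and $r_+=r_{k+1}$. The following lemma lets us prescribe it.

**Lemma 3.1.** *Let $\|u\|=1$ and $p=r^Tu>0$. For a vector $v$, put $v^\perp=v-(v^Tu)u$.*

*(i) If $r_+^Tu=0$, $v\in\operatorname{span}(u,r_+)$ and $r^Tv=r_+^Tv>0$, then the next direction is a positive multiple of $v$.*

*(ii) If $r^Tv>2p\|v^\perp\|$, then there is a vector $r_+$ with*

$$r_+^Tu=\sigma p,\qquad\|r_+-\sigma r\|\le\frac{2p^2\|v^\perp\|}{r^Tv},$$

*for which the next direction is a positive multiple of $v$.*

*Proof.* (i) Both $v$ and the vector (2.3) lie in $\operatorname{span}(u,r_+)$, are orthogonal to $r-r_+$, and have positive inner product with $r_+$. These properties determine a ray, since $(r-r_+)^Tu\ne0$.

(ii) The equation $\|v^\perp\|^2t^2-(r^Tv)t+\sigma p^2=0$ has a root $t\in(0,2p^2/r^Tv]$. Take $r_+=\sigma r+(1-\sigma)tv^\perp$. Then $z=tv^\perp$, and the coefficient of $u$ in (2.3) is $tv^Tu$. So (2.3) equals $tv$. □

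The run will follow a discrete version of Whitney's arc of critical points [16]. The polygon below plays the role of the points $\xi_k$ of Section 2, now in three dimensions.

**Lemma 3.2.** *There are $c>0$ and a sequence of radii $R\to\infty$, with bounded consecutive ratios, having the following property. For each $R$ there is a polygon $P_0=0,P_1,\dots,P_M$ in the ball $\|P\|\le R$ of $\mathbb R^3$, with unit edges $e_j=P_{j+1}-P_j$, such that*

$$\|P_i-P_j\|^2\ge|i-j|\qquad\text{for all }i,j.\tag{3.2}$$

*Moreover, there are at least $cR^2$ indices $0<j<M$, called tips, at which $a=e_{j-1}$ satisfies*

$$a^TP_j=a^Te_j=0,\qquad a^TP\le R^{-1/25}\|P-P_j\|^2\ \text{ for every point $P$ of the polygon}.\tag{3.3}$$

*Proof.* We first define lattice paths $\Gamma_m\subset[0,5^m]^3$ from the origin to the opposite corner. The path $\Gamma_0$ consists of three edges.

To obtain $\Gamma_{m+1}$, visit the 27 cubes $5^m(2\iota+[0,1]^3)$, $\iota\in\{0,1,2\}^3$, in Peano's serpentine order. That is, $\iota_3$ increases; within a layer, $\iota_2$ moves in the direction $(-1)^{\iota_3}$; and within a row, $\iota_1$ moves in the direction $(-1)^{\iota_2+\iota_3}$. Cross the cube $\iota$ by a reflected copy of $\Gamma_m$ whose displacement has the signs

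$$\big((-1)^{\iota_2+\iota_3},\ (-1)^{\iota_1+\iota_3},\ (-1)^{\iota_1+\iota_2}\big).$$

Each exit corner faces the next entry corner across a gap. Join them by an axis-parallel *connector* of length $5^m$. The length of $\Gamma_m$ lies between $27^m$ and $5\cdot27^m$.

Let $d=\log_527$. We claim that the arc between two vertices at distance $\varrho$ has length at most $C\varrho^d$, with $C$ absolute. A vertex at distance less than $5^l$ from an endpoint, $l\le m$, belongs to the copy of $\Gamma_l$ at that end. This proves the claim when one vertex is an endpoint.

In general, take the smallest copy containing the arc. The case of $\Gamma_0$ is trivial, so let it be a copy of $\Gamma_{l+1}$, made of 27 copies and 26 connectors. There are three cases.

- Both vertices lie on one connector. Then the arc has length $\varrho$.
- They lie in nonconsecutive pieces. These are contained in disjoint closed cubes or edges of a grid of mesh $5^l$, so $\varrho\ge5^l$, which suffices.
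- They lie in consecutive pieces. The angle that they form at the junction is at least $\pi/2$, so both are within $\varrho$ of the junction. The endpoint case applies.

This proves the claim. In particular, $\Gamma_m$ does not meet itself.

Let $T$ be the least multiple of 12 exceeding $C_1(27/25)^m$, where $C_1$ is a large absolute constant. Put $R=2\cdot5^mT$ and take $m$ large. Dilate $\Gamma_m$ by $T$, call its edges *segments*, and divide them into unit edges.

For a segment with unit direction $e$, choose a unit vector $a$ orthogonal to the position vectors of all its points. In its middle third, replace each group of four unit edges by

$$e,\ -a,\ e,\ e,\ a,\ e.$$

The tips are the vertices reached by the edges $a$. There are at least $27^mT/12\ge cR^2$ of them.

At a tip, the equalities in (3.3) are clear, and $a^TP\le0$ on its own modified segment. All other points of the polygon are at distance at least $T/4$. Since $(27/25)^{25}>27/5$, we have $T/4\ge R^{1/25}$ for large $m$. This proves (3.3).

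It remains to check (3.2).

- On one segment, a subpath with $h$ edges $e$ and $v$ edges $\pm a$ has squared displacement $h^2+(v\bmod2)$. This is at least $h+v$, because $h\ge2(v-1)$.
- On consecutive segments, either both vertices lie in the straight thirds next to the junction, where (3.2) is clear, or their distance is at least $T/3-2$ while $|i-j|\le4T$.
- Other segments are at a distance $\varrho T$ with $1\le\varrho\le2\cdot5^m$. Then $\|P_i-P_j\|\ge\varrho T/2$, while the claim gives $|i-j|\le C'T\varrho^d\le C''T\varrho^2(27/25)^m$. It suffices to take $C_1\ge4C''$. □

**Theorem 3.3.** *Let $0<\delta<\sigma<1$. There are $c,\kappa_0>0$, depending only on $\sigma$, such that*

$$T_n(\kappa)\ge c\,\kappa\ln\kappa/\ln\ln\kappa\qquad(n\ge4,\ \kappa\ge\kappa_0).$$

*The bound is attained with $k_0=0$, by runs that also satisfy the strong Wolfe condition $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.*

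*Proof.* Take the polygon of Lemma 3.2, put $P_{-1}=P_1$ and $e_{-1}=-e_0$, and let $b\in\mathbb R^4\subset\mathbb R^n$ be a unit vector orthogonal to $\mathbb R^3$. Let $N$ be the largest integer with $N^{2N}\le R^{1/25}$, and set

$$\varepsilon=\frac1{4R},\quad\Lambda=N^2,\quad\gamma=1+\frac1\Lambda,\quad\Omega=\varepsilon^{3/4},\quad\bar\omega=\frac{\sigma^2\varepsilon}{1-\sigma^2},\quad\vartheta=\frac{1+\sigma}2.$$

Note that $\gamma^N=1+O(1/N)$. The symbols $O$ and $o$ refer to $R\to\infty$ and are uniform in all indices. Until the end of Step 4 they are also independent of the constant $K$ introduced below. Define

$$\beta_j=b-\varepsilon P_j,\qquad\hat\beta_j=\beta_j/\|\beta_j\|^2,\qquad E_j=e_j+\varepsilon(P_{j+1}^Te_j)b.$$

The vectors $\beta_j$ and $E_j$ have norms in $[1,1.1]$, and

$$\beta_i^TE_j=\varepsilon(P_{j+1}-P_i)^Te_j=\frac\varepsilon2\big(\|P_{j+1}-P_i\|^2-\|P_j-P_i\|^2+1\big).\tag{3.4}$$

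In particular, $\beta_j^TE_{j-1}=0$ and $\beta_j^TE_j=\varepsilon$.

*Step 1: gradients and directions.* We construct blocks $j=0,\dots,M-1$. Put $m=N$ if $j$ is a tip and $m=0$ otherwise. Block $j$ has negative gradients $r^{(0)},\dots,r^{(m+2)}$ and directions $v^{(0)},\dots,v^{(m+2)}$. It depends on a number $\omega=\omega_j\in[\bar\omega/2,2\bar\omega]$, with $\omega_0=\bar\omega$.

Let $\tau_0=0$ and $\tau_{l+1}=\tau_l+\omega\Lambda^l$, so that $\tau_l\le2\omega\Lambda^{l-1}$. For $0\le l\le m$, define

$$r^{(l)}=\gamma^l(\beta_j-\tau_lE_{j-1}),\qquad v^{(l)}=E_{j-1}+\tau_{l+1}\hat\beta_j.$$

At a tip, (3.3) shows that $E_{j-1}=e_{j-1}$ is a unit vector orthogonal to $E_j$. Elsewhere only $r^{(0)}=\beta_j$ occurs. In both cases,

$$r^{(l)T}v^{(i)}=\gamma^l(\tau_{i+1}-\tau_l),\qquad r^{(l)T}E_j=\gamma^l\varepsilon\qquad(0\le l,i\le m).\tag{3.5}$$

For $l<m$, this gives $r^{(l+1)T}v^{(l)}=0$ and

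$$r^{(l)T}v^{(l+1)}=r^{(l+1)T}v^{(l+1)}=\omega(\gamma\Lambda)^{l+1}.$$

By Lemma 3.1(i), these are the directions generated by (1.1).

Next, apply Lemma 3.1(ii) twice, with the targets

$$v^{(m+1)}=E_j+\Omega\hat\beta_j,\qquad v^{(m+2)}=E_j.$$

In the first application, $p=O(\varepsilon^{24/25})$, $\|v^\perp\|=O(1)$ and $r^Tv\ge\Omega$. The hypothesis holds, and the perturbation is $O(\varepsilon^{48/25-3/4})=o(\varepsilon)$.

In the second, $p=O(\Omega)$, $\|v^\perp\|\le\Omega$ and $r^Tv=(\sigma+o(1))\varepsilon$. The hypothesis again holds, and the perturbation is $O(\Omega^3/\varepsilon)=o(\varepsilon)$. Thus

$$r^{(m+1)}=\sigma r^{(m)}+o(\varepsilon),\qquad r^{(m+2)}=\sigma^2r^{(m)}+o(\varepsilon).\tag{3.6}$$

The step along $v^{(m+2)}$ leads to block $j+1$, whose first negative gradient is $\beta_{j+1}\perp E_j$. By Lemma 3.1(i), the next direction is $E_j+\omega_{j+1}\hat\beta_{j+1}$, where

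$$\omega_{j+1}=\frac{r^{(m+2)T}E_j}{1-r^{(m+2)T}\hat\beta_{j+1}}=(1+o(1))\bar\omega.$$

This closes the induction for large $R$. The run stops at the last iterate of block $M-1$.

*Step 2: points and values.* Call $r_k^Ts_k$ the *gain* of a step, and always set

$$f_{k+1}=f_k-\vartheta\,r_k^Ts_k.\tag{3.7}$$

Inside a block, take the steps $t_lv^{(l)}$ with gain $N^{-2}$ for $l<m$, and with gain 1 for $l=m,m+1$. These gains total at most 3. Since $r^{(l)T}v^{(l)}\ge\omega$ for these $l$, the $t_l$ total $O(1/\varepsilon)$. The $\hat\beta_j$-coefficients of these steps total $O(1)$.

Let $K$ be a large constant. Choose the step $tE_j$ from block $j$ to block $j+1$ so that the coefficients of $E_j$ add up to exactly $K/\varepsilon$. The sum is over this step, the step before it, and those steps of block $j+1$ whose formulas contain $E_j$. Then $t=(K+O(1))/\varepsilon>0$, and the gain is $\sigma^2K+O(1)+Ko(1)$.

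Let $X:[-1,M]\to\mathbb R^4$ be piecewise linear, with $X(0)=0$ and derivative $E_j$ on $(j,j+1)$. Its projection onto $\mathbb R^3$ traces the polygon. Up to a common translation, iterate $l$ of block $j$ is

$$x=\frac K\varepsilon X(\chi)+\eta,\qquad\chi=j+O(1/K).\tag{3.8}$$

Here $\eta$ collects the $\hat\beta$-terms and changes by $O(1)$ per block. More precisely, $\chi=j-(\varepsilon/K)\sum_{i=l}^mt_i$ for $l\le m+1$, and $j<\chi<j+1$ for $l=m+2$.

*Step 3: (3.1) within a block.* By (3.5) and (3.6), for $0\le i\le m+1$,

$$\frac{r^{(l)T}v^{(i)}}{r^{(i)T}v^{(i)}}\ \ \begin{cases}\ge1-o(1),&l\le i,\\[2pt] \le\sigma+o(1),&l>i.\end{cases}$$

By (3.7), for iterates $k<k'$ we have

$$D_{kk'}=\sum_{k\le i<k'}(r_k-\vartheta r_i)^Ts_i,\qquad D_{k'k}=\sum_{k\le i<k'}(\vartheta r_i-r_{k'})^Ts_i.$$

If the two iterates lie in one block and $W$ is the total gain between them, both sums are therefore at least $(1-\sigma)W/4$.

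Their distance is $O(W/\varepsilon)$, and $W\le3$. If both have local index at most $m$, their gradients differ by $O(1/N)$ and $W\ge N^{-2}$. Otherwise the gradients differ by $O(1)$ and $W\ge1$. So the left side of (3.1) is $O(W)$, as required.

*Step 4: (3.1) between blocks.* Let $(x,r,f)$ lie in block $i$ and $(x',r',f')$ in block $j\ne i$. Put $\varrho=\|P_i-P_j\|$, so that $1\le|i-j|\le\varrho^2$ and $\varepsilon\varrho\le1/2$. Since

$$X(j)-X(i)=P_j-P_i+\frac\varepsilon2\big(\|P_j\|^2-\|P_i\|^2+j-i\big)b=O(\varrho),$$

formulas (3.4), (3.7) and (3.8) give

$$\|x'-x\|=O(K\varrho/\varepsilon),\qquad\beta_i^T(x'-x)=\frac K2(\varrho^2+j-i)+O(\varrho^2),\tag{3.9}$$

$$f'-f=-\vartheta\sigma^2K(j-i)+\big(O(1)+Ko(1)\big)\varrho^2.$$

Let $l$ be the local index of $x$. By Step 1,

$$r=q(\beta_i-\tau E_{i-1})+o(\varepsilon),\qquad\sigma^2\le q\le1+o(1),\qquad\tau=\tau_{\min(l,m)}.$$

We have $\tau=0$ unless $i$ is a tip. At a tip, put $a=E_{i-1}$. The point $x'$ has $a^TX(\chi')\le4\varrho^2R^{-1/25}$ by (3.3). For $x$ itself, $-(K/\varepsilon)a^TX(\chi)$ equals $t_l+\dots+t_N\le2/(\omega\Lambda^l)$ if $l\le N$, and it vanishes if $l>N$. As $\Lambda^N\le R^{1/25}$,

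$$\tau a^T(x'-x)\le\frac{8K\omega\varrho^2}{\varepsilon\Lambda}+\frac4\Lambda+O(\tau\varrho^2)=Ko(1)\varrho^2.$$

Since $\varrho^2+j-i\ge0$ and $\vartheta>1/2$, it follows that

$$\begin{aligned}f'-f+r^T(x'-x)&\ge\sigma^2K\Big[\frac{\varrho^2}2+\Big(\frac12-\vartheta\Big)(j-i)\Big]-\big(O(1)+Ko(1)\big)\varrho^2\\&\ge\big[\sigma^2(1-\vartheta)K-O(1)-Ko(1)\big]\varrho^2.\end{aligned}$$

Fix $K$ so that this is at least $\varrho^2$ for all large $R$. By (3.9), the left side of (3.1) is $O(\varrho^2)$. So (3.1) holds for all block iterates.

*Step 5: the start and the minimizer.* Number the first block iterate 2, and normalize $x_2=0$, $f_2=0$. All block points and values are then $O(\varepsilon^{-2})$. With $S=H\varepsilon^{-2}$ and a large constant $H$, prepend

$$r_0=e_{-1},\quad s_0=Se_{-1},\qquad r_1=b/\bar\omega,\quad s_1=S(e_{-1}+\bar\omega b),$$

and define $f_0,f_1$ by (3.7). The first step is along $-g_0$. The second has the right direction by Lemma 3.1(i). Since $r_2=\bar\omega r_1$, we have $z_1=0$, and (2.3) gives the first direction of block 0.

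Now $D_{01}=(1-\vartheta)S$ and $D_{10}=\vartheta S$. For $k\ge2$, the bound $\varepsilon\|P_j\|\le1/4$ gives $r_k^Ts_0,\ r_k^Ts_1\le S/3$. Together with $D_{k2}\ge0$, this yields $D_{k0},D_{k1}\ge S/6$. Also $D_{2k}\ge0$ gives $b^Tx_k\ge-f_k\ge0$, and therefore

$$D_{1k}\ge(1-\vartheta)S,\qquad D_{0k}\ge2(1-\vartheta)S-O(\varepsilon^{-2}).$$

Fix $H$ so that all these quantities are at least $\varepsilon^{-2}$.

Every iterate satisfies $r_k^T(e_{-1}+b)\ge\|r_k\|/2\ge\sigma^2/4$. Add the triple

$$x_*=H'\varepsilon^{-2}(e_{-1}+b),\qquad r_*=0,\qquad f_*=-\sigma^2H'\varepsilon^{-2}/8.$$

All $x_k$ and $f_k$ are $O(\varepsilon^{-2})$. So a sufficiently large constant $H'$ gives, for every $k$,

$$D_{k*}\ge\varepsilon^{-2},\qquad D_{*k}\ge\varepsilon^{-2},\qquad f_k-f_*>(f_0-f_*)/2.$$

For pairs involving one of the three new triples, the left side of (3.1) is $O(\varepsilon^{-2})$. Hence (3.1) holds for all pairs, with $C_0$ depending only on $\sigma$.

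The interpolating function has $\kappa=16C_0^2R^2$ and minimizer $x_*$. Our sequence is a strong Wolfe run on it, because $\vartheta>\delta$ and $\rho_k\in\{0,\bar\omega,\sigma\}$. It takes at least $cR^2N$ steps without halving the initial error, and $N\sim\ln R/(50\ln\ln R)$. Consecutive radii have bounded ratios and $T_n$ is nondecreasing, so the bound holds for all large $\kappa$. □

Theorems 2.5 and 3.3 replace the $O(\kappa^3)$ bound that follows from [3] by the exact order for $n\ge4$, and by $O(\kappa)$ for $n\le3$. The lower bound concerns the worst admissible steplengths and a single halving. It makes no claim about a particular line search routine.

The extra factor requires both the scaling in (1.2) and inexact steps. With exact line searches, $\|z_k\|=\|g_{k+1}\|$, so the set $\mathcal E$ in (2.9) is empty. With the Oren–Spedicato scaling $s_k^Ty_k/y_k^Ty_k$ [11], the Kantorovich inequality gives the first bound of (2.4) with $\|g_{k+1}\|$ in place of $\|z_k\|$, and the sum in (2.9) again disappears.

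Finally, the runs above satisfy $g_{k+1}^Tg_k\ge(\sigma^2-o(1))\|g_{k+1}\|^2$ for $k\ge1$. If $\sigma^2>0.2$, Powell's restart test [12] holds at each of these steps. In that case, Theorem 3.3 also covers implementations that use (1.2) only after the first step and whenever this test holds.
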